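# Expressive Power of Siamese Graph Neural Networks on Noisy Regular Graphs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A siamese Graph Neural Network (GNN) aligns two graphs by embedding the nodes of each one separately and solving a linear assignment problem. Random regular graphs are a standard benchmark on which Folklore GNNs (FGNN) beat message passing. Approximation theorems do not say how much noise these networks tolerate, or how large they must be. We answer both questions. Let $\ell=\log_{d-1}n$, and resample a fraction $\varepsilon=\theta\ln\ell/\ell$ of the edges of a random $d$-regular graph on $n$ nodes. For $\theta<4$, a 2-FGNN of polynomial size matches almost all nodes and has vanishing contrastive risk. This also gives a polynomial-time alignment algorithm. For $\theta>4$, no equivariant embedding of polynomial dimension has asymptotically smaller risk than the zero embedding, however it is computed. For every $\theta$, the optimal size is $\exp(\ell^{\max(1,\theta-3)+o(1)})$, and tensors of order 2 attain it. At constant noise, we show that even embeddings of unbounded dimension and norm $\exp(n^c)$ cannot asymptotically improve on the cross-entropy loss of a uniform guess. All lower bounds are unconditional.

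## 1 Introduction

The expressive power of a GNN is usually measured by the graphs that it separates. Azizian & Lelarge (2021) proved that separating power also determines which equivariant functions can be approximated. Their theorem lets the feature spaces grow without limit, and they left open how these spaces must scale with the number of nodes. We study this question on the task that they used to test their theory.

**Alignment of regular graphs.** We are given a random regular graph and a noisy, relabelled copy, and we must recover the relabelling. In the siamese method of Nowak et al. (2018), one network embeds the nodes of both graphs, and nodes are matched according to inner products. Message passing gives the same embedding to all nodes of a regular graph, while 2-FGNNs do well in experiments at small noise. Nowak et al. asked for the limits of methods that embed first and assign afterwards. To our knowledge, no recovery guarantee under noise has been published for random regular graphs of constant degree.

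**A sharp threshold.** Let $d\ge3$ be the degree and $\ell=\log_{d-1}n$. We show that the critical noise level for siamese networks of polynomial size is
$$\varepsilon=4\,\frac{\ln\ell}{\ell}.$$
Below it, a 2-FGNN recovers almost all nodes, with true scores polynomially larger than the root mean square of unrelated scores. Above it, no embedding of polynomial dimension achieves such a separation.

**Scaling of the embeddings.** Beyond the threshold, we determine the quasi-polynomial size that is needed. The lower bound holds for every equivariant map, and the upper bound uses order 2. Higher levels of the Weisfeiler-Lehman hierarchy therefore do not improve the exponent.

**Constant noise.** For any fixed noise level, we prove a lower bound on the cross-entropy loss used in training. It puts no restriction on the dimension.

**Outline and contribution.** Sections 2 and 3 give the setting. Section 4 states the results for GNNs. Section 5 states the general theorem behind the lower bounds, which limits the number of equivariant features that survive the noise. Proofs are in the appendix.

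## 2 Related work

FGNNs are due to Maron et al. (2019). Chen et al. (2019) and Azizian & Lelarge (2021) relate separation to approximation. Lelarge (2025) reports that the accuracy of FGNNs on correlated regular graphs with 500 nodes falls quickly with the noise. Without noise, the nodes of a random regular graph are identified by their distance sequences (Bollobás, 1982); see Isaev et al. (2026) for growing degrees.

The theory of alignment mostly concerns Erdős–Rényi graphs. In the sparse case, efficient methods compare trees (Ganassali et al., 2022; Mao et al., 2023; Cheng et al., 2026). The scores of Mao et al. are inner products of subgraph counts, as ours are. In a random regular graph, however, almost all local neighborhoods are the same tree. Our construction borrows two other ideas: matching large families of individually rare subgraphs, including subdivided cubic graphs (Barak et al., 2019), and enumerating seeds (Mossel & Xu, 2020). To reach the threshold, we guess long paths among only polylogarithmically many candidates. Each cheap guess then provides $\Theta(\log n)$ seeds.

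Ding et al. (2023) prove low-degree lower bounds for Erdős–Rényi graphs after discarding dense subgraphs, and we use a similar truncation. Kunisky & Yu (2024) and Yu (2026) study restricted algorithms for detecting lifts of regular graphs. The link between degree and representations for functions of perfect matchings is known; see Dafni et al. (2021). Our lower bounds assume nothing about the degree of the embedding. They rest on a rank count that needs no explicit orthogonal basis.

### 2.1 Notations: noisy regular graphs

Fix $d\ge3$, and put $b=d-1$ and $\ell=\log_bn$. Limits are for $n\to\infty$ with $dn$ even, and *w.h.p.* means with probability tending to 1. Constants, often written $C$, may depend on all fixed parameters.

Let $A$ be a uniform $d$-regular graph on $[n]$. To form $B$, independently delete each edge with probability $\varepsilon$ and add each non-edge with probability $q=\varepsilon d/(n-1-d)$. This is the noise model of Azizian & Lelarge (2021). Put $\rho=1-\varepsilon$ and $A_0=A\cap B$. Let $\mathbb P$ be the law of $(A,B)$, and let $\mathbb Q$ be the product of its two marginals.

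### 2.2 Definitions: encoders and their losses

An *encoder* of dimension $D$ is any permutation-equivariant map $f$ from graphs on $[n]$ to $(\mathbb R^D)^n$. Its scores are
$$\sigma_{vw}=\langle f(A)_v,f(B)_w\rangle .$$
By equivariance, we may take the hidden relabelling to be the identity. An *optimal assignment* is a permutation $\pi$ maximizing $\sum_v\sigma_{v\pi(v)}$. Its *accuracy* is its fraction of fixed points.

The *contrastive risk* and the *cross-entropy loss* are
$$\mathcal R(f)=\mathbb E_{\mathbb P}(1-\sigma_{11})_++\sum_{w=1}^n\mathbb E_{\mathbb Q}\,\sigma_{1w}^2,\qquad 
\mathcal L(f)=\mathbb E_{\mathbb P}\Big[\ln\sum_{w=1}^ne^{\sigma_{1w}}-\sigma_{11}\Big].$$
The risk asks a node to score at least 1 with its true match, and about 0 with the nodes of an unrelated graph. Its second term equals $n\,\mathbb E_{\mathbb Q}\sigma_{11}^2$. The zero encoder has $\mathcal R=1$ and $\mathcal L=\ln n$.

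## 3 GNN definitions

A 2-FGNN keeps a feature vector $X_{ij}$ for each pair of nodes, starting from $(G_{ij},\mathbf 1_{i=j})$. A layer is a map
$$X_{ij}\longmapsto f_0\Big(X_{ij},\ \sum_kf_1(X_{kj})\odot f_2(X_{ik})\Big).$$
After the last layer, node $i$ receives the embedding $m_E(\sum_jX_{ij})$. We take $f_0,f_1,f_2,m_E$ to be ReLU perceptrons. The *size* of the network is its number of parameters, which is at least its output dimension.

Equivariant message passing, linear and folklore GNNs of every order are encoders, so our lower bounds apply to all of them.

## 4 Theoretical results for GNNs

### 4.1 Size of the embeddings

**Theorem 1.** *Fix $\theta>0$ and let $\varepsilon=\theta\ln\ell/\ell$.*

*(a) For every $\beta>\max(0,\theta-3)$, there is a 2-FGNN $f$ of size $\exp(O(\ell+\ell^\beta\ln\ell))$ such that $\mathcal R(f)\to0$ and, w.h.p., every optimal assignment has accuracy $1-o(1)$. An algorithm computes $f$ in time $\exp(O(\ell+\ell^\beta\ln\ell))$.*

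*(b) Every encoder of dimension $D$ has $\mathcal R(f)\ge1-D/(4n)$. If $0<\xi<\theta-3$, then $\mathcal R(f)\ge1-o(1)$ uniformly over encoders of dimension at most $\exp(\ell^\xi)$.*

**Corollary 2.** *The least dimension of an encoder with $\mathcal R\le1/2$, and the least size of a 2-FGNN with $\mathcal R\le1/2$, are both*
$$\exp\big(\ell^{\max(1,\theta-3)+o(1)}\big).$$
*For $\theta<4$, polynomial size and time suffice for risk $o(1)$ and accuracy $1-o(1)$. For $\theta>4$, the best risk in polynomial dimension tends to 1.*

The algorithm also handles any smaller known noise level, since it can first add noise to $B$.

Here is the heuristic behind the exponent. A subgraph with $j$ independent cycles needs about $j\ell$ edges to occur at a typical node. There are about $j^j$ cubic shapes for it, and about $\ell^{3j}$ ways to subdivide their edges. Each copy survives with probability $\rho^{j\ell}\approx\ell^{-\theta j}$. The total signal is thus $(j\ell^{3-\theta})^j$, which is large only when $j>\ell^{\theta-3}$. Recording these subgraphs takes $\exp(\Theta(j\ln\ell))$ coordinates. This is polynomial up to $j\approx\ell/\ln\ell$, which gives the constant 4.

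### 4.2 Cross-entropy at constant noise

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$ there is $c>0$ such that $\mathcal L(f)\ge(1-o(1))\ln n$, uniformly over encoders of any dimension with $\max_{G,v}\|f(G)_v\|\le\exp(n^c)$.*

This covers normalized embeddings at any polynomial temperature, whatever the order, depth and width of the network.

## 5 Expressiveness of GNNs under noise

Call a function or event on graphs *rooted* if it is invariant under the permutations that fix node 1. Each coordinate of $f(\cdot)_1$ is rooted. Norms of functions are $L^2$ norms under the law of their argument.

**Theorem 4.** *Fix $\delta\in(0,1/2]$ and $\varepsilon_0<1$. Let $1/\ell\le\varepsilon\le\varepsilon_0$, let $1\le K\le n^{\delta/4}$ be an integer, and put*
$$D_k=(k+1)^2e^{3\sqrt k}\,(CK\ell^2)^{k/((1-\delta)\ell)}.$$
*There are a rooted event $\mathcal G$ on $A$, with $\mathbb P(\mathcal G)\to1$, and a kernel*
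$$L(A,B)=\sum_{k=0}^K\sum_{i\le D_k}s_{ki}\,\varphi_{ki}(A)\psi_{ki}(B),\qquad 0\le s_{ki}\le Ce^{-\varepsilon k/2},$$
*such that all rooted functions $g,h$ satisfy*
$$\big|\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal G}\,g(A)h(B)]-\mathbb E_{\mathbb Q}[L\,g(A)h(B)]\big|\le Ce^{-\varepsilon K/2}\|g\|\|h\|.\tag{1}$$
*The functions $\varphi_{ki},\psi_{ki}$ are rooted and have norm at most 1, and $\varphi_{ki}$ vanishes outside $\mathcal G$.*

A Stone-Weierstrass theorem depends only on which points an algebra separates. Under noise, the growth of the algebra matters too. The number $D_k$ bounds the dimension of the rooted polynomials of degree at most $k$ on typical regular graphs. It competes with the loss $e^{-\varepsilon k}$ caused by the noise.

## 6 Conclusion

We found the noise level up to which siamese GNNs of polynomial size separate true from false matches on random regular graphs, and the size needed beyond it. Order 2 is optimal in both respects.

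Theorem 1(b) concerns the contrastive risk. It is not a lower bound on the accuracy of every polynomial-time algorithm, and we do not know the exact threshold for the cross-entropy. Our networks are constructed explicitly and their polynomial size has a large exponent. Whether training finds networks with the same noise tolerance is open.

## References

- W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. *ICLR*, 2021.
- B. Barak, C.-N. Chou, Z. Lei, T. Schramm, Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. *NeurIPS*, 2019.
- B. Bollobás. Distinguishing vertices of random graphs. *Annals of Discrete Mathematics* 13, 1982.
- Z. Chen, S. Villar, L. Chen, J. Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. *NeurIPS*, 2019.
- J. Cheng, Z. Wang, L. Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281, 2026.
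- N. Dafni, Y. Filmus, N. Lifshitz, N. Lindzey, M. Vinyals. Complexity measures on the symmetric group and beyond. *ITCS*, 2021.
- J. Ding, H. Du, Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv:2311.15931, 2023.
- L. Ganassali, L. Massoulié, G. Semerjian. Statistical limits of correlation detection in trees. arXiv:2209.13723, 2022.
- M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. *ICALP*, 2026.
- D. Kunisky, X. Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. arXiv:2404.17012, 2024.
- M. Lelarge. Chaining 2-FWL GNNs for combinatorial graph alignment. arXiv:2510.03086, 2025.
- C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
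- B. D. McKay. Asymptotics for symmetric 0-1 matrices with prescribed row sums. *Ars Combinatoria* 19A, 1985.
- E. Mossel, J. Xu. Seeded graph matching via large neighborhood statistics. *Random Structures & Algorithms* 57, 2020.
- A. Nowak, S. Villar, A. S. Bandeira, J. Bruna. Revised note on learning quadratic assignment with graph neural networks. arXiv:1706.07450, 2018.
- X. Yu. Analysis of polynomial threshold functions on random regular graphs: computational complexity of detecting noisy random lifts. arXiv:2608.28539, 2026.

## A Subgraphs of noisy regular graphs

For a graph $U$, let $|U|$ and $e(U)$ be its numbers of vertices and edges. Let $c(U)$ count its vertices of degree other than 2. With $(d)_k$ the falling factorial, put
$$\omega(U)=(dn)^{-e(U)}\prod_{x\in U}(d)_{\deg_Ux},\qquad W(U)=b^{e(U)}n^{|U|-e(U)}.$$

We use the bounded-degree case of a theorem of McKay (1985).

**Theorem (McKay).** *Give each vertex $i$ a number $g_i\le d$ of half-edges, with even sum $N$, and pair them uniformly. Let $X$ be a graph of maximum degree at most $d$. As $N\to\infty$, the result is simple and edge-disjoint from $X$ with probability $\exp(-\lambda-\lambda^2-\lambda'+O(1/N))$, where $\lambda=\frac1{2N}\sum_ig_i(g_i-1)$ and $\lambda'=\frac1N\sum_{ij\in X}g_ig_j$.*

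Let $U$ have its vertices in $[n]$ and at most $n^{1/4}$ edges. Comparing the cases $(g,X)=(d-\deg_U,U)$ and $(d,\emptyset)$ gives
$$\mathbb P(U\subseteq A)=(1+O(n^{-1/2}))\,\omega(U).\tag{2}$$
A vertex of degree 2 contributes $db$ to $\omega$, any other vertex contributes at most $d!$, and $|U|-e(U)\le c(U)$. Hence
$$\mathbb P(U\subseteq A)\le C^{c(U)+1}W(U)n^{-|U|}.\tag{3}$$
Removing an edge raises $c$ by at most 2 and multiplies $W$ by at most $n$. Summing over the set of added edges therefore gives
$$\mathbb P(U\subseteq A\cup B)\le C^{c(U)+1}(1+C\varepsilon)^{e(U)}W(U)n^{-|U|}.\tag{4}$$

A *pattern* is a graph with a root in which all other vertices have degree at least 2. Its *excess* is $j=e(H)-|H|+1$, so that $W(H)/n=b^{e(H)}n^{-j}$. It is *reduced* if no component avoiding the root is a cycle. The only reduced pattern of excess 0 is the root alone.

**Lemma 5.** *For $1\le j\le k$, there are at most $(Ck^3/j^2)^j$ unlabelled reduced patterns with excess $j$ and at most $k$ edges. Each has $c(H)\le2j+1$.*

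*Proof.* Suppress the non-root vertices of degree 2. If $v'$ non-root vertices and $e'$ edges remain, then $e'=v'+j$ and $2e'\ge3v'$. So $v'\le2j$ and $e'\le3j$.

A component contributing $i\ge1$ to the excess has at most $i+1$ edges outside a spanning tree. Cutting each of them in the middle gives a tree with $O(i)$ edges and a pairing of at most $2i+2$ leaves. There are at most $C^i(2i+2)^{i+1}\le(C'i)^i$ such objects. Summing over the compositions of $j$ gives at most $(Cj)^j$ multigraphs. Their edges can be subdivided in at most $\binom{k+3j}{3j}\le(Ck/j)^{3j}$ ways. ∎

## B Proofs of the lower bounds

### B.1 Noise on pairings

Let $M$ be a uniform pairing of $N=dn$ half-edges, $d$ at each node. Obtain $M_0$ by deleting each pair independently with probability $\varepsilon'=\varepsilon/(1-q)$. Conditionally on $M$ being simple, the graph of $M$ and the union of the graph of $M_0$ with an independent $G(n,q)$ have joint law $\mathbb P$.

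The group $\mathcal S_N$ acts on functions of $M$. Let $\Pi_k$ be the orthogonal projection onto the isotypic components of the partitions $\lambda$ with $N-\lambda_1\in\{2k,2k+1\}$. Write $\Pi_{\ge k}=\sum_{k'\ge k}\Pi_{k'}$.

**Lemma 6.** *(i) The range of $\Pi_k$ lies in the span of the functions $\mathbf 1[S\subseteq M]$, where $S$ has at most $k$ pairs.*

*(ii) If $k\le n^{1/4}$ and $F=\Pi_{\ge k}F$, then $\|\mathbb E[F\mid M_0]\|^2\le2e^{-\varepsilon k}\|F\|^2$.*

*Proof.* (i) Put $u=N-\lambda_1$. An irreducible module of shape $\lambda$ contains a nonzero vector fixed by $\mathcal S_{N-u}$, and is spanned by its translates. A function fixed by the pointwise stabilizer of $u$ half-edges depends only on the pairs formed among them. There are at most $\lfloor u/2\rfloor$ such pairs, and Möbius inversion gives the claim.

(ii) Let the random set $X$ contain each half-edge independently with probability $\alpha$, where $(1-\alpha)^2=1-\varepsilon'$. Thus $\alpha\ge\varepsilon/2$. Realize $M_0$ as the set of pairs avoiding $X$. Let $P_X$ average a function over the permutations of $X$. These permutations preserve $M_0$, so Jensen's inequality gives
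$$\|\mathbb E[F\mid M_0]\|^2\le\mathbb E_X\|P_XF\|^2=\langle F,(\mathbb E_XP_X)F\rangle .$$
The element $\mathbb E_XP_X$ is central in the group algebra. Taking traces and using the branching rule, it acts on shape $\lambda$ as the scalar
$$z_\lambda=\mathbb E\,f^{\lambda/(|X|)}/f^\lambda,$$
where $f$ counts standard tableaux. The numerator vanishes when $|X|>\lambda_1$. So if $\lambda_1<\alpha N/2$, then $z_\lambda\le e^{-\alpha N/8}\le e^{-\varepsilon k}$.

Otherwise, let $\bar\lambda$ be $\lambda$ without its first row, with column heights $h_1\ge h_2\ge\cdots$ summing to $u$. Choosing the entries below the first row shows that $f^{\lambda/(x)}\le\binom{N-x}uf^{\bar\lambda}$. The hook formula gives
$$\binom Nu\frac{f^{\bar\lambda}}{f^\lambda}=\prod_{i\le\lambda_1}\Big(1+\frac{h_i}{\lambda_1-i+1}\Big)\le\exp\Big(\frac{u(1+\ln N)}{\lambda_1}\Big).$$
The last step uses Chebyshev's sum inequality, since $h_i$ decreases and $1/(\lambda_1-i+1)$ increases. Also $\mathbb E\binom{N-|X|}u=(1-\alpha)^u\binom Nu$. Hence $z_\lambda\le\big((1-\alpha)e^{O(\ell^2/n)}\big)^u$. The base is below 1 and $u\ge2k$, so $z_\lambda\le2e^{-\varepsilon k}$. ∎

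### B.2 Proof of Theorem 4

**The good event.** Call a reduced pattern of excess $j$ *dense* if it has fewer than $(1-\delta)j\ell$ edges. Let $\mathcal G$ be the event that $A$ contains no dense pattern with at most $K$ edges and root at node 1. By (3) and Lemma 5,
$$\mathbb P(\mathcal G^c)\le\sum_{j\ge1}(CK^3n^{-\delta})^j\to0 .$$

**The rank bound.** Let $\Gamma\le\mathcal S_N$ be the group preserving the partition into nodes and fixing node 1. Consider a $\Gamma$-invariant function in the range of $\Pi_k$. Average its expansion from Lemma 6(i) over $\Gamma$. On simple pairings, this writes it as a combination of the numbers $\mathrm{inj}(H)$ of injective homomorphisms into $A$ that send the root of $H$ to node 1, with $e(H)\le k$.

An isolated non-root vertex only multiplies $\mathrm{inj}(H)$ by a constant. If a non-root vertex $x$ has a single neighbor $y$, put $H'=H-x$. Regularity gives
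$$\mathrm{inj}(H)=(d-\deg_{H'}y)\,\mathrm{inj}(H')-\sum_{z\in H':\,z\ne y,\ yz\notin H'}\mathrm{inj}(H'+yz).$$
By induction on $|H|$, patterns with at most $k$ edges suffice.

A pattern is a reduced pattern together with a collection of cycles. By the usual bound on integer partitions, the cycles can be chosen in at most $(k+1)e^{3\sqrt k}$ ways. On $\mathcal G$, and for $k\le K$, the count vanishes unless the excess satisfies $j\le k/((1-\delta)\ell)$. The bound of Lemma 5 increases with $j$ when $C\ge e^2$. So the restrictions to $\mathcal G$ of our functions span a space of dimension at most $D_k$.

**The decomposition.** For rooted $h$, put $\tilde h(M_0)=\mathbb E[h(B)\mid M_0]$ if $M_0$ extends to a simple pairing, and $\tilde h(M_0)=0$ otherwise. In the first case, $\Pr(M\text{ simple}\mid M_0)$ is bounded below by a positive constant. This follows from McKay's theorem when the number of free half-edges is large, and is immediate when it is bounded. Hence $\|\tilde h\|\le C\|h\|$.

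The function $\mathsf Th=\mathbb E[\tilde h\mid M]$ is $\Gamma$-invariant, and equals $\mathbb E_{\mathbb P}[h(B)\mid A]$ on simple pairings. By Lemma 6(ii) and duality, $\|\Pi_{\ge k}\mathsf T\|\le Ce^{-\varepsilon k/2}$ for $k\le K+1$. The projections commute with $\Gamma$, and conditioning on simplicity raises norms by at most a constant factor.

Thus $\mathbf 1_{\mathcal G}\Pi_k\mathsf T$ maps rooted functions of $B$ to rooted functions of $A$, with rank at most $D_k$ and norm at most $Ce^{-\varepsilon k/2}$. Let $L$ be the sum of the singular value decompositions of these operators over $k\le K$. The remainder $\mathbf 1_{\mathcal G}\Pi_{\ge K+1}\mathsf T$ gives the error in (1). ∎

### B.3 Proof of Theorem 1(b)

Put $s^2=\mathbb E_{\mathbb Q}\sigma_{11}^2$. The singular value decomposition under $\mathbb Q$ gives $\sigma_{11}=\sum_{i\le D}t_ig_i(A)h_i(B)$, with rooted functions of norm 1 and $\sum_i|t_i|\le s\sqrt D$. Hence $\mathbb E_{\mathbb P}\sigma_{11}\le s\sqrt D$, and
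$$\mathcal R\ge1-s\sqrt D+ns^2\ge1-D/(4n).$$

For the second claim, take $K=\lceil\ell^{\xi+1}\rceil$ and $\delta$ with $\xi+3<(1-\delta)^2\theta$. Then $D_k\le(k+1)^2e^{3\sqrt k+(1-\delta)\varepsilon k}$. The functions within each level $k$ come from a singular value decomposition and are orthogonal. So
$$\|L\|_{L^2(\mathbb Q)}\le C\sum_k\sqrt{D_k}\,e^{-\varepsilon k/2}\le e^{O(1/\varepsilon)}=n^{o(1)}.$$
Since $D\le e^{\varepsilon K}$, (1) and Cauchy–Schwarz give $\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal G}\sigma_{11}]\le n^{o(1)}s$. We may assume $ns^2\le1$. Then $\mathcal R\ge\mathbb P(\mathcal G)-n^{-1/2+o(1)}=1-o(1)$. ∎

### B.4 Proof of Theorem 3

Use Theorem 4 with $\delta=1/2$ and $K=\lfloor n^{2c}\rfloor$, where $c\le1/16$ is so small that $(CK\ell^2)^{2/\ell}\le e^{\varepsilon/4}$. The level sums $\sum_is_{ki}$ are then dominated by a summable sequence independent of $n$.

Let $\|\Phi\|_*$ be the infimum of $\sup\|g\|\cdot\sup\|h\|$ over factorizations $\Phi(A,B)=\langle g(A),h(B)\rangle$ by rooted vector-valued functions. This is the usual factorization norm, and it is submultiplicative for pointwise products. By (1) and Cauchy–Schwarz,
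$$\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal G}\Phi]=\mathbb E_{\mathbb Q}[L\Phi]+o(1)\quad\text{if }\|\Phi\|_*\le e^{O(n^c)}.\tag{5}$$

**A region where $L$ is nonnegative and bounded.** Fix $\zeta>0$. Write $L=\langle x(A),y(B)\rangle$, with $x=(\sqrt{s_{ki}}\varphi_{ki})$ and $y=(\sqrt{s_{ki}}\psi_{ki})$. Split $x=(x',x'')$ and $y=(y',y'')$ at a constant level, so that $\mathbb E\|x''\|^2$ and $\mathbb E\|y''\|^2$ are at most $\zeta^2$. The dimension of $x'$ is bounded.

For a large constant $V$, let $\mathcal E$ be the product event
$$\mathcal G\cap\{\|x\|^2,\|y\|^2\le V\}\cap\{\|x''\|^2,\|y''\|^2\le\zeta\}.$$
By Markov's inequality, $\mathbb P(\mathcal E)\ge1-4\zeta-o(1)$. Round $x'$ to a point $\hat x$ of a finite $(\zeta/\sqrt V)$-net of the ball of radius $\sqrt V$. On $\mathcal E$ we have $|L-\langle\hat x,y'\rangle|\le2\zeta$. Put
$$\chi=\mathbf 1_{\mathcal E}\,\mathbf 1[\langle\hat x,y'\rangle\ge2\zeta].$$
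Then $0\le\chi L\le V$. As $\hat x$ takes boundedly many values, $\|\chi\|_*$ and $\|\chi L\|_*$ are bounded. Moreover $L\le4\zeta$ on $\mathcal E\cap\{\chi=0\}$, so (5) gives $\mathbb E_{\mathbb P}\chi\ge1-8\zeta-o(1)$.

**Exchanging the true match with another node.** A subscript $w$ will mean that labels 1 and $w$ are exchanged in $B$. Take an integer $T\ge V/\zeta$ and define
$$u=\frac1n\sum_w\chi_wL_w\in[0,V],\qquad z=\frac1V\sum_{0\le i<T}\Big(1-\frac uV\Big)^i.$$
Then $uz=1-(1-u/V)^T\in[0,1]$. Both $u$ and $z$ are invariant under all relabellings of $B$. Both have bounded factorization norm, because averaging over $w$ does not increase it.

Let $\Delta=\ln\sum_we^{\sigma_{1w}}-\sigma_{11}\ge0$. If $u>0$, the probability vector $p_w=\chi_wL_w/(nu)$ has entropy at least $\ln(nu/V)$. The Gibbs inequality gives $\Delta\ge\sum_wp_w(\sigma_{1w}-\sigma_{11})+\ln(nu/V)$. Multiply by $\chi uz\in[0,1]$ and note that $zu\ln(u/V)\ge-T$. We obtain
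$$\Delta\ge\Phi+\chi uz\ln n-T,\qquad \Phi=\frac{\chi z}n\sum_w\chi_wL_w(\sigma_{1w}-\sigma_{11}).$$
This also holds when $u=0$.

The $w$-th term of $L\Phi$ changes sign when labels 1 and $w$ of $B$ are exchanged. So $\mathbb E_{\mathbb Q}[L\Phi]=0$. Since $\|\Phi\|_*=O(e^{2n^c})$, (5) gives $\mathbb E_{\mathbb P}\Phi=o(1)$. By (5) and the same symmetry,
$$\mathbb E_{\mathbb P}[\chi(1-u/V)^T]=\mathbb E_{\mathbb Q}[u(1-u/V)^T]+o(1)\le V/T+o(1).$$
Therefore $\mathcal L(f)\ge(1-9\zeta-o(1))\ln n$, and $\zeta$ is arbitrary. ∎

## C Proof of Theorem 1(a)

### C.1 The encoder

Choose an integer $r\ge3$ such that $\gamma:=(\beta+3-\theta)r+\theta-8\ge\beta+6$. Put
$$\eta=\frac1{100r},\qquad R=\lfloor\ell/100\rfloor,\qquad J=\lceil\ell^\beta\rceil,\qquad a=\lceil(6\beta+3)\log_b\ell\rceil,\qquad\tau=\ell^{\gamma-1/2},$$
$$L_0=\lfloor\ell+(\theta-9\beta-5)\log_b\ell\rfloor,\qquad L_1=\lfloor(r-1)\ell-4\log_b\ell\rfloor .$$

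**Cleaning.** The *distance sequence* of a node lists the number of nodes at each distance from it. Form $G^\circ$ from $G$ in three steps.

1. Delete every edge whose two ends have degree above $d$.
2. Delete all edges at nodes whose degree is still above $d$.
3. Delete all edges at nodes whose distance sequence in $G$ is not unique.

**Connectors.** For each $t\in\{2,r\}$, fix a tree with $t$ numbered leaves and all other degrees equal to 3. A *$t$-connector* is a subdivision of this tree in which each of the $2t-3$ edges becomes a path, called a *segment*, of length at least $(\frac12+\eta)\ell$. Its leaves are its *terminals*. A *rail* is a 2-connector with $L_0$ edges, that is, an oriented path. Two distinct connectors are *compatible* if each component of their intersection is a path of at most $R$ edges starting at a common terminal.

**Frames.** A *loop* at a directed edge $(v,v')$ consists of two paths of length $a$ starting with that edge, called *stems*, and a rail joining their ends. The union of the stems must be a tree that meets the rail only at its terminals.

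A *frame* at $(v,v')$ assigns loops to some of the slots $(i,j)\in[r]\times[J]$. Its rails must be vertex-disjoint, and the union of all its stems must be a tree meeting the rails only at their terminals. The *sites* of a rail are its vertices at positions $1,\dots,R$ after the first terminal.

**Gadgets.** A *gadget* on a frame is an $r$-connector with $L_1$ edges. Its $i$-th terminal is a site of a rail in some slot $(i,j)$, and its other vertices avoid the frame. Its *type* records the slot and position of each terminal and the length of each segment.

The slack $L_1-(2r-3)\lceil(\frac12+\eta)\ell\rceil$ is $\Theta(\ell)$. So the number of types is $F\asymp(J\ell)^r\ell^{2r-4}$. With $\mu=b^{L_1}n^{1-r}$, we have
$$\mu\asymp\ell^{-4},\qquad F\mu\rho^{L_1}\asymp\ell^\gamma.\tag{6}$$

**The embedding.** A frame $\mathbf a$ of $G^\circ$ is *valid* if its gadgets in $G^\circ$ are pairwise compatible. Let $x(\mathbf a)\in\{0,1\}^F$ then record which types occur on it. Define
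$$\phi_G(v,v')=\tau^{-m/2}\sum_{\mathbf a\text{ valid at }(v,v')}x(\mathbf a)^{\otimes m},\qquad 
f(G)_v=\sum_{(v_1,v_2,v_3)}\ \bigotimes_{i=1}^3\phi_G(v,v_i).$$
The second sum is over ordered triples of distinct neighbors of $v$ in $G^\circ$. As an exception, set $\phi_G(v,v')=0$ if $G^\circ$ has more than $\ell^{C_1}$ loops at $(v,v')$, with $C_1$ from Lemma 9.

Each sum over frames thus has at most $\mathcal N=(\ell^{C_1}+1)^{rJ}$ terms. Let $m$ be the least integer with
$$d^6\mathcal N^6\ell^{-m}\le n^{-2}.\tag{7}$$
Then $m\ln\ell=O(\ell+\ell^\beta\ln\ell)$, and $f$ is an encoder of dimension $F^{3m}$ with nonnegative entries.

### C.2 Counting connectors

Let $T\ne T'$ be $t$-connectors. Assume that a terminal of one can lie on the other only as the terminal with the same number. If they share $k$ terminals, put $g(T,T')=W(T\cap T')n^{-k}$.

**Lemma 7.** *If $T\cap T'$ has $h$ components, then $g\ge n^{h-t}$. If $T$ and $T'$ are not compatible, then also $g\ge n^\eta$.*

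*Proof.* A component with $e$ edges and $i$ terminals contributes the factor $b^en^{1-i}$. This is at least $n$ when $i=0$. When $i=1$, it is at least 1. It is moreover at least $n^{1/100}$ unless $e\le R$, in which case the component is an initial path of a segment.

When $2\le i<t$, the subtree spanning these terminals has $i-2$ branch vertices and passes through at least one further branch vertex of $T$. So it contains at least $2i-2$ segments, and the factor is at least $n^{2\eta}$. Finally, $i=t$ would force $T=T'$. ∎

Now let $U_0$ be a graph with $\ell^{O(1)}$ vertices and edges. Condition on $U_0\subseteq A$ and on which of its edges lie in $A_0$. Let $P_1,\dots,P_t$ be disjoint sets of $p$ vertices of $U_0$, all of one degree, either 1 or 2.

A *candidate* is a $t$-connector with its $i$-th terminal in $P_i$ and its other vertices in $[n]\setminus U_0$. Its length $L$ is $L_0$ if $t=2$, and $L_1$ if $t=r$. Its type consists of its terminals and segment lengths. Give each candidate $T$ the weight $\rho^L\omega(U_0\cup T)/\omega(U_0)$. Every type has the same total weight $\nu\asymp(b\rho)^Ln^{1-t}$. Let $\Lambda$ be the total weight of all types.

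By (2), any $\ell^{O(1)}$ vertex-disjoint candidates all lie in $A_0$ with conditional probability $1+O(n^{-1/2})$ times the product of their weights.

**Lemma 8.** *Let $X$ count the candidates contained in $A_0$. Among them, the expected number of intersecting pairs is $O(\Lambda^2/p)+o(1)$, and the expected number of pairs of equal type is $O(\nu\Lambda)+o(1)$. Moreover*
$$\mathbb E(X-\Lambda)^2\le\Lambda+O(\Lambda^2/p)+o(1).$$

*Proof.* Fix two types. There are $\ell^{O(h)}$ ways for their connectors to overlap in $h$ components, because a component is specified by the positions of its at most $t$ leaves in both trees. By (2), each overlap contributes at most $C^{h+1}\nu^2\rho^{-e(T\cap T')}/g$ to the expected number of pairs.

By Lemma 7, the incompatible overlaps sum to at most $n^{-\eta+o(1)}$. A nonempty compatible overlap requires the types to share a terminal. It is specified by the lengths $x_i$ of the common initial paths, and contributes $O(\nu^2\prod_i(b\rho)^{-x_i})$. These terms sum to $O(\nu^2)$.

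A fraction $O(1/p)$ of the pairs of types share a terminal, and there are only $\ell^{O(1)}$ types. Together with the estimate for disjoint candidates, this proves all three claims. ∎

### C.3 Typical nodes

Call a node *tree-like* if its ball of radius $6R$ in $A\cup B$ induces a tree.

**Lemma 9.** *There is a constant $C_1$ such that a fixed node $v$ has the following properties in $A\cup B$, w.h.p.*

1. *There are at most $\ell^{C_1}$ loops at edges leaving $v$.*
2. *Any two gadgets on a frame at an edge leaving $v$ are compatible.*
3. *The node $v$ is tree-like. So is every vertex of such a gadget and of the loops carrying its terminals.*

*Proof.* A loop has $O(a)$ possible shapes, each with $W/n=\ell^{O(1)}$. Property 1 follows from (4) and Markov's inequality.

Next consider connected patterns rooted at $v$ with at most $5r\ell$ edges and $W/n\le n^{-\eta/2}$. By (4) and Lemma 5, their expected number in $A\cup B$ is at most
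$$\sum_{j\ge1}\ell^{O(j)}\min(n^{-\eta/2},n^{5r-j})=o(1).$$
Assume that there is none. Two gadgets, together with the loops carrying their terminals, form a pattern with $W/n\le\ell^{O(1)}\mu^2/g$. Lemma 7 gives property 2.

For property 3, let $H$ be either $v$ alone or a gadget with its loops. Every cycle of $H$ has length at least $\ell/2$. If $x\in H$ is not tree-like, there is a cycle with a path to $x$, using at most $12R+1$ edges in all. Adding it to $H$ raises the excess. This gives a pattern with $W/n\le n^{-0.88+o(1)}$, a contradiction. ∎

Bollobás (1982) proved that, for fixed $d\ge3$, the nodes of $A$ have distinct distance sequences w.h.p. So $A^\circ=A$ w.h.p. We need a version of this for $B$.

**Lemma 10.** *W.h.p., every tree-like node in the 2-core of $A_0$ has a unique distance sequence in $B$.*

*Proof.* Condition on $A$ and on the added edges. The edges of $A$ are still kept independently. Let $x$ be tree-like and $xx'\in A$. In the branch of the ball through $x'$, let $Z_i$ count the vertices at depth $i$ whose tree path to $x$ lies in $B$.

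Take a path of $A$ with $\lfloor R/2\rfloor$ edges starting with $xx'$. Each inner vertex has a further edge of $A$, which leads to a $b$-ary tree of edges of $A$. These side trees are disjoint. In each, the generation sizes after deletion, divided by their means, form a martingale of variance $O(\varepsilon)$. By Kolmogorov's inequality, it stays above $1/2$ for $R$ generations with probability $1-O(\varepsilon)$.

All the side trees fail with probability $O(\varepsilon)^{R/2-2}=n^{-\omega(1)}$, and there are $n^{O(1)}$ paths. So w.h.p., whenever such a path lies in $A_0$,
$$Z_i\ge n^{1/500}\quad\text{for }3R/4\le i\le R.\tag{8}$$

Now let $y\ne x$ lie outside this branch of the ball. A vertex of the branch at depth $i\le R$ is at distance greater than $i$ from $y$ in $A\cup B$. Reveal all edges outside the first $R$ levels of the branch, and then reveal these levels in order.

Before the edges from depth $i$ to depth $i+1$ are revealed, the number of nodes at distance $i+1$ from $y$ in $B$ is already determined. The corresponding number for $x$ is a known quantity plus a binomial variable with at least $Z_i$ trials and parameter $\rho$. So the two numbers agree with conditional probability $O((\varepsilon Z_i)^{-1/2})$. Hence the probability that (8) holds and the two sequences agree is $n^{-\omega(1)}$.

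Take a union bound over $x,x',y$. A tree-like node of the 2-core has paths in $A_0$ as above in two different branches, and one of these branches avoids $y$. ∎

### C.4 True matches

**Lemma 11.** *For a fixed node $v$, w.h.p. $\sigma_{vv}\ge1$.*

*Proof.* **Rails.** W.h.p. the first $a$ levels of $A$ around $v$ form a complete tree $U_0$. Condition on $U_0\subseteq A$ and on which of its edges survive. Since $\rho^a\to1$, w.h.p. at least two thirds of the leaves in each branch remain joined to $v$. Fix a branch, and choose among these leaves two disjoint sets of size $p=\lfloor b^{a-1}/3\rfloor\asymp\ell^{6\beta+3}$.

Apply Lemma 8 with $t=2$. The total weight is $\Lambda_0\asymp p^2(b\rho)^{L_0}/n\asymp\ell^{3\beta+1}$, so $\Lambda_0^2/p\to0$. W.h.p. the candidate rails in $A_0$ are pairwise disjoint and number at least $\Lambda_0-\Lambda_0^{2/3}$. Since $J=o(\Lambda_0^{1/3})$, they give at least $(1-o(1))\Lambda_0^{rJ}$ frames with all slots filled. The expected number of such frames is at most $(1+o(1))\Lambda_0^{rJ}$, by the estimate for disjoint candidates.

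**Gadgets.** Condition further on one given such frame lying in $A_0$, and add it to $U_0$. Apply Lemma 8 with $t=r$, where $P_i$ is the set of sites in the slots $(i,\cdot)$. Now $p=JR\to\infty$, and (6) gives $\nu\to0$ and $\Lambda\asymp\ell^\gamma$. So with conditional probability $1-o(1)$, the frame carries at least $\Lambda/2\ge2\tau$ types in $A_0$.

The expected number of frames that are present and carry fewer types is therefore $o(\Lambda_0^{rJ})$. By Markov's inequality, w.h.p. some frame carries at least $2\tau$ types. Choose one in each of three branches, with one gadget of each of its types. These choices depend only on $(A,A_0)$.

**Cleaning.** Condition on $(A,A_0)$. W.h.p. only $O(\varepsilon n)$ nodes have lost an edge. The first cleaning step removes an edge of $A_0$ only if both its ends receive added edges. The second removes it only if one end receives an added edge to a node that has lost an edge. Both events have probability $O(\varepsilon^2)$.

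A gadget and its loops have $O(\ell)$ edges, and $\ell\varepsilon^2\to0$. So w.h.p., in each frame, at least half of the chosen gadgets survive these two steps along with their loops. Their vertices lie in the 2-core of $A_0$, since $v$ has loops in several branches. By Lemmas 9 and 10, they survive the third step too.

Keep only the loops that carry these gadgets. We obtain three frames lying in both $A^\circ$ and $B^\circ$, each with at least $\tau$ common types. By Lemma 9, they are valid in both graphs and the limit on the number of loops is respected. All terms of $\sigma_{vv}$ are nonnegative, so $\sigma_{vv}\ge1$. ∎

### C.5 False matches

The first cleaning step makes added edges negligible. Put $\bar\rho=\rho+C\varepsilon^{1+1/(2d)}$, so that $\bar\rho^{L_1}\sim\rho^{L_1}$.

**Lemma 12.** *If $U=S\cup T$ has $\ell^{O(1)}$ edges, then*
$$\mathbb P(S\subseteq A,\ T\subseteq B^\circ)\le C^{c(U)+1}\bar\rho^{\,e(T)}W(U)n^{-|U|}.$$

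*Proof.* We may assume that $T$ has maximum degree at most $d$. Fix the set $E$ of edges of $T$ outside $A$. By (3), $U\setminus E\subseteq A$ has probability at most $C^{c(U)+1}(Cn)^{|E|}W(U)n^{-|U|}$.

Each edge of $E$ survives cleaning, so one of its ends has degree at most $d$ in $B$ and has lost an edge of $A$. A lost edge touches at most $2d$ edges of $E$. So at least $|E|/(2d)$ of the at most $2d|E|$ edges of $A\setminus T$ touching $E$ are deleted.

Given $A$, the required retentions, additions and deletions therefore have probability at most $\rho^{e(T)-|E|}(2^{2d}q\,\varepsilon^{1/(2d)})^{|E|}$. Sum over $E$ with the binomial theorem. ∎

The *cone* of $(v,v')$ is the set of vertices on paths of $A\cup B$ of length at most $3R$ that start with this edge.

**Lemma 13.** *Under each of $\mathbb P$ and $\mathbb Q$, the following hold with probability at least $1-\exp(-\ell^{\beta+2})$.*

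1. *Every valid frame of $B^\circ$ carries at most $\tau\ell$ types.*
2. *A valid frame of $A^\circ$ and a valid frame of $B^\circ$ share at most $\tau\ell^{-3}$ types. Under $\mathbb P$, this is claimed only when their directed edges have disjoint cones.*

*Proof.* **Shapes.** Fix a set of $k=\ell^{O(1)}$ types. A *shape* is an abstract graph of maximum degree at most $d$, made of a frame and pairwise compatible gadgets, one of each of these types. We claim that, for any constant $C$ and for $z\in\{1,\bar\rho\}$,
$$\sum_{\text{shapes }S}C^{c(S)}z^{e(S)}W(S)\le n\,\ell^{O(J)}\big(\ell^{o(1)}\mu z^{L_1}\big)^k.\tag{9}$$

A frame is specified by its filled slots and by the point where each stem leaves the earlier ones. So there are $\ell^{O(J)}$ abstract frames, each with $c=O(J)$ and $W\le n\ell^{O(J)}$.

Add the gadgets one at a time. From its $i$-th terminal, a new gadget follows earlier gadgets for $x_i\ge0$ steps, and there are at most $\min(b^{x_i},k)$ ways to do so. Adding it raises $c$ by $O(1)$ and multiplies $z^eW$ by $\mu z^{L_1}\prod_i(bz)^{-x_i}$. Since $z^{-\log_bk}=1+o(1)$,
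$$\sum_{x\ge0}\min(b^x,k)(bz)^{-x}=O(\ln\ell).$$
This proves (9).

For claim 1, take $k=\lceil\tau\ell\rceil$ and sum over the $\binom Fk\le(eF/k)^k$ sets of types. By Lemma 12, (6) and (9), the failure probability is at most
$$n\,\ell^{O(J)}(\ell^{\gamma+o(1)}/k)^k\le e^{-k}.$$
For claim 2 under $\mathbb Q$, take $k=\lceil\tau\ell^{-3}\rceil\ge\ell^{\beta+5/2}$. Using (9) once for each graph gives the bound
$$n^2\ell^{O(J)}(\ell^{\gamma-4+o(1)}/k)^k\le e^{-k}.\tag{10}$$

**Overlaps under $\mathbb P$.** A shape $S\subseteq A$ and a shape $T\subseteq B^\circ$ may now share edges. Put $I=S\cap T$. Mark each vertex of $I$ of degree other than 2, and one vertex in each cycle component. Let $h$ be the number of marks.

There are at most $C^{c(S)+c(T)}\ell^{O(h)}$ ways to glue $S$ and $T$ with $h$ marks. Indeed, at each vertex of degree at least 3 in $S$ or $T$, specify which edges lie in $I$. For each mark, specify its positions in both shapes and the correspondence of its edges. Every path of $I$ can then be traced uniquely in both shapes.

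We next show that, when the cones are disjoint,
$$W(I)\ge n^{0.07h}.\tag{11}$$
In a shape, a vertex of degree at least 3 is either a branch vertex of a gadget, or lies within distance $a+2R$ of the root and hence in the cone. A branch vertex of a gadget has degree exactly 3 in the shape. Every path leaving it runs at least $\ell/2-R\ge0.49\ell$ steps before reaching a vertex of degree at least 3. Every cycle of a shape contains such a branch vertex or a whole rail, so it has length at least $0.49\ell$.

The cones are disjoint. So a vertex of degree at least 3 in $I$ is a gadget branch vertex in $S$ or in $T$. Thus $I$ has maximum degree 3, and its paths between vertices of degree 3 have length at least $0.49\ell$. Now
$$\log_nW(I)=\sum_{x\in I}\Big(1-\frac{\deg_Ix}2\Big)+\frac{e(I)}\ell .$$
Cut $I$ at its vertices of degree 3, and share the term of each vertex of degree 1 or 3 equally among its edges. A piece whose two ends have degree 3 receives at least $0.49-\frac13>0.15$. Every other path receives at least $\frac13$, a cycle component at least $0.49$, and an isolated vertex 1. Each piece contains at most two marks, which proves (11).

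Finally, $W(S\cup T)=W(S)W(T)/W(I)$ and $c(S\cup T)\le c(S)+c(T)+h$. By Lemma 12, summing over gluings multiplies the product bound by at most
$$C^{c(S)+c(T)}\sum_{h\ge0}\big(\ell^{O(1)}n^{-0.07}\big)^h\le2C^{c(S)+c(T)}.$$
Estimate (9) absorbs this factor, so (10) holds under $\mathbb P$ as well. ∎

### C.6 Conclusion

We have
$$\langle\phi_A(v,v'),\phi_B(w,w')\rangle=\sum_{\mathbf a,\mathbf b}\big(\langle x(\mathbf a),x(\mathbf b)\rangle/\tau\big)^m,$$
unless one of the two vectors was set to zero. On the event of Lemma 13, this is always at most $\mathcal N^2\ell^m$. It is at most $\mathcal N^2\ell^{-3m}$ when claim 2 applies.

**Accuracy.** Let $v$ be tree-like and $w\ne v$. If the cones of $(v,v')$ and $(w,w')$ meet, the two paths to a common vertex lie in the tree around $v$. Then $v'$ is the first step from $v$ towards $w$, or $w'$ is the first step from $w$ towards $v$.

Each of these cases occurs for at most one index in a pair of triples. So one of the three indices has disjoint cones, and (7) gives
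$$\sigma_{vw},\ \sigma_{wv}\le d^6\mathcal N^6\ell^{m+m-3m}\le n^{-2}.$$
If also $\sigma_{vv}\ge1$, every optimal assignment fixes $v$. Otherwise, replacing $u\mapsto v\mapsto w$ by $v\mapsto v$ and $u\mapsto w$ would gain at least $1-2n^{-2}$. By Lemmas 9 and 11 and Markov's inequality, w.h.p. this applies to all but $o(n)$ nodes.

**Risk.** Scores are nonnegative, so Lemma 11 gives $\mathbb E_{\mathbb P}(1-\sigma_{11})_+\to0$. Under $\mathbb Q$, we have $\sigma_{11}\le n^{-2}$ except with probability $\exp(-\ell^{\beta+2})$. Also $\sigma_{11}\le d^6\mathcal N^6F^{3m}\le\exp(O(\ell^{\beta+1}))$ always. Hence $n\,\mathbb E_{\mathbb Q}\sigma_{11}^2\to0$.

**Running time.** The graph $G^\circ$ has maximum degree at most $d$. Loops, and gadgets on a given frame, have $O(\ell)$ edges, so they can be listed in time $d^{O(\ell)}=n^{O(1)}$. There are at most $\mathcal N$ assignments of loops to slots to examine at each directed edge. Thus the integer vector $\tau^{3m/2}f(G)$ is computed in time $\exp(O(\ell+\ell^\beta\ln\ell))$.

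**Realization by a 2-FGNN.** A folklore layer can multiply two matrices and broadcast row or column sums. ReLU perceptrons can extract the bits of bounded integers and evaluate Boolean circuits exactly, with polynomial overhead. The network proceeds as follows.

1. Repeated matrix products and clipping give the matrices $\mathbf 1[\mathrm{dist}(x,y)\le i]$. Row and column sums then give each entry $(x,y)$ the distance sequences of $x$ and $y$.
2. Entrywise comparisons and further sums give the lexicographic rank of each sequence, test its uniqueness, and compute $G^\circ$.
3. Each edge $(x,y)$ of $G^\circ$ emits the one-hot encoding of its pair of ranks. Two summations broadcast the total. The non-isolated nodes of $G^\circ$ have distinct ranks, so this total is a relabelled adjacency matrix of $G^\circ$.
4. Entry $(v,v)$ runs the algorithm above on this matrix and the rank of $v$, and returns 0 if $v$ is isolated. All other entries return 0. The readout multiplies by $\tau^{-3m/2}$.

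The first three steps have polynomial size, and the last has size polynomial in the running time. This 2-FGNN computes $f$ exactly on every graph on $[n]$, which proves Theorem 1(a). ∎
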